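\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\Id{{\rm Id}}
\def\one{{\bf 1}}
\def\rx{{\boldsymbol x}}
\def\rv{{\boldsymbol v}}
\def\eps{\varepsilon}

\title{The critical failure rate of the Cucker-Smale model
under arbitrary failure schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $k$ agents that follow the discrete Cucker-Smale dynamics, with time
step at most $1/k$, linear or sub-linear decay of the interactions, and
symmetric link failures. For independent and identically distributed failures
and sub-linear decay, flocking is known to survive every failure rate below
one. We ask what remains when only the rate is prescribed, as a bound on the
upper time density of the failures of each link. We prove that there is then a
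critical rate, of order $1/\sqrt k$. For $k\ge49$, any group with unequal
velocities is dispersed by some failure schedule of rate less than $7/\sqrt k$,
whereas every schedule of rate less than $1/(8\sqrt k+2)$ produces flocking.
Guaranteed exponential alignment is lost earlier, at the exact threshold $2/k$.
\end{abstract}

\section{Introduction and main results}

A model of collective motion is called robust when its predictions survive the
imperfections that it leaves out. Any statement of this kind rests on a second
model, the one chosen for the imperfections, and one would like to know how
much of the conclusion is due to that choice.

For the flocking model of Cucker and Smale \cite{CS}, imperfect communication
was studied by Canale, Dalmao, Mordecki and Souza \cite{CDMS}. They let each
link fail at each step, independently, with a fixed probability $\lambda$. For
every $\lambda<1$ they obtain almost sure flocking when the interactions decay
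sub-linearly and, below a critical initial velocity, when they decay linearly.

In this paper we keep the failure rate and drop the other assumptions on the
failures: in the long run each link has been down for at most a fraction
$\lambda$ of the elapsed time, and nothing else is known. Our main result is
that a flock of $k$ agents then tolerates rates of order $1/\sqrt k$, and no
more. In particular, a large flock can be dispersed although every pair of its
members communicates nearly all the time.

The theorem of \cite{CDMS} has been followed by results for other random
failures, directed graphs and randomly switching networks
\cite{RLX,HM,DHJK}. Deterministic failures have been treated, in continuous
time, under persistent excitation, which requires some communication in every
interval of a fixed length \cite{BF,ABR}. The closest result is due to Ancona,
Bentaibi and Rossi \cite{ABR}. They show that for non-integrable decreasing
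kernels any positive amount of such communication on each link gives flocking,
whatever the number of agents, and they ask for the minimal level of service
that does so. In \cite{CCP} the amount may decay polynomially in time, and
\cite{BCGR} gives conditions and counterexamples for consensus when the
intervals are unbounded. A bound on the failure rate permits outages of length
proportional to the elapsed time, and so does not imply persistent excitation,
even in the decaying form. As far as we know, the existence and the size of a
critical rate had not been established.

Consider $k\ge3$ agents with positions $X_i[t]$ and velocities $V_i[t]$ in
$\R^3$, evolving for $t=0,1,\dots$ by
\begin{equation}\label{eq:cs}
\begin{cases}
X_i[t+1]=X_i[t]+hV_i[t],\\
V_i[t+1]=V_i[t]+h\sum_{j\ne i}a_{ij}[t]\,(V_j[t]-V_i[t]),
\end{cases}
\end{equation}
where
$$
a_{ij}[t]=\frac{\zeta^{ij}_t}{(1+\|X_i[t]-X_j[t]\|)^{\alpha}}.
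$$
As in \cite{CDMS}, we assume throughout that $0<h\le1/k$ and $0\le\alpha\le1$.
The \emph{schedule} $\zeta$ is an arbitrary family
$\zeta^{ij}_t=\zeta^{ji}_t\in\{0,1\}$, in which a zero is a failure. Its
\emph{failure frequencies} and its \emph{failure rate} are
$$
F_{ij}(t)=\frac1t\,\#\{0\le s<t\colon\zeta^{ij}_s=0\},\qquad
\lambda(\zeta)=\max_{i<j}\,\limsup_{t\to\infty}F_{ij}(t).
$$
The mean velocity is conserved. We write $\rx[t],\rv[t]\in(\R^3)^k$ for the
positions and velocities relative to the center of mass, and $\|\cdot\|$ for
the Euclidean norm. The system \emph{flocks} if $\rv[t]\to0$ and $\rx[t]$
converges. This is the case whenever $\sum_t\|\rv[t]\|<\infty$.

\begin{theorem}\label{th:dispersion}
Fix an initial condition for \eqref{eq:cs} whose velocities are not all equal.
\par\noindent{\rm (i)} If $k\ge49$, there is a schedule with
$\lambda(\zeta)<7/\sqrt k$ for which $\sup_t\|\rx[t]\|=\infty$.
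\par\noindent{\rm (ii)} For every $\lambda>2/k$ there are $c>0$,
$\gamma<\infty$ and a schedule with $\lambda(\zeta)\le\lambda$ such that
$$
\|\rv[t]\|\ge c\,t^{-\gamma}\quad\text{for all $t\ge1$.}
$$
If $4/k\le\lambda\le1/4$, one can take $\gamma=80/(k\lambda^2)$.
\par\noindent{\rm (iii)} Let $k\ge49$, and suppose that the links also fail at
random, independently and with a fixed probability $\lambda_0\in(0,1)$. There
is a deterministic schedule with $\lambda(\zeta)<7/\sqrt k$ whose failures,
added to the random ones, give $\sup_t\|\rx[t]\|=\infty$ with positive
probability.
\end{theorem}

The second theorem shows that {\rm (i)} and {\rm (ii)} are optimal, up to the
numerical constants $7$ and $80$.

\begin{theorem}\label{th:flocking}
Consider \eqref{eq:cs} with any initial condition and any schedule.
\par\noindent{\rm (i)} If $\lambda(\zeta)<1/(8\sqrt k+2)$, the system flocks.
\par\noindent{\rm (ii)} If $\lambda(\zeta)<2/k$, then $\|\rv[t]\|$ decays
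exponentially. If $\lambda(\zeta)\le\lambda$ with $1/k\le\lambda\le1/4$, then
$$
\|\rv[t]\|=O(t^{-\gamma})\quad\text{for every }
\gamma<\frac{(1-2\lambda)^2}{64\,k\lambda^2}.
$$
\par\noindent{\rm (iii)} If every $F_{ij}(t)$ converges to a limit smaller than
one, the system flocks.
\end{theorem}

\begin{remark}
Let $\lambda_c$ be the infimum of the rates of the schedules under which some
initial condition does not flock. Since trivially $\lambda_c\le1$, for all
$k\ge3$ and all admissible $h$ and $\alpha$ we have
$$
\frac1{8\sqrt k+2}\le\lambda_c\le\frac7{\sqrt k}.
$$
We have not optimized the constants, and we do not know whether
$\sqrt k\,\lambda_c$ converges. For $4/k\le\lambda\le1/4$, the worst decay
exponent of the velocities has order $1/(k\lambda^2)$. Large flocks thus have
three worst-case regimes: exponential flocking below $2/k$, polynomial flocking
between $2/k$ and $\lambda_c$, and no flocking above $\lambda_c$.
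\end{remark}

\begin{remark}
By Birkhoff's theorem, Theorem \ref{th:flocking}{\rm (iii)} covers all
stationary ergodic failures with failure probabilities smaller than one, and it
requires no critical velocity when $\alpha=1$. Hence the conclusion of
\cite{CDMS} does not depend on independence. It depends on the convergence of
the failure frequencies, and oscillations of size $7/\sqrt k$ in them can
destroy it.
\end{remark}

The proof in \cite{CDMS} uses the Fiedler number of the graph of working links.
This number carries no information beyond the rate $2/k$, since it vanishes at
every step in the schedules of Theorem \ref{th:dispersion}. We use instead a
weighted sum of the extreme velocities. Sums of ordered coordinates are known
Lyapunov functions for symmetric averaging, see \cite{HT}. What we add is an
inequality, \eqref{eq:sparse} below, that makes the relative loss depend on the
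number of agents that deviate from the rest, and not on $k$.

The examples use countercurrent exchange, by which two divided bodies can
almost swap their temperatures through pairwise contacts \cite{MP,COK,FR}. The
order of the contacts is taken from these works. Fritz and Rivera \cite{FR}
show that $n$ equally filled tanks, when emptied in this way into $n$ others,
keep a fraction asymptotic to $1/\sqrt{\pi n}$ of their content, and that this
is optimal. We need a smaller loss, of order $1/n$, and we obtain it by giving
the $n$ agents graded velocities.

\section{A numerical example}

If a single link works for a long time, its two agents essentially average
their velocities. Take agents $0,1,2,3$ with scalar velocities $(16,8,0,0)$,
and average the pairs $\{2,1\},\{2,0\},\{3,1\},\{3,0\}$ in this order:
$$
(16,4,4,0),\quad(10,4,10,0),\quad(10,2,10,2),\quad(6,2,10,6).
$$
The second pair has received two thirds of the momentum, while averaging the
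four agents together would have given it one half.

Our schedules keep $n$ fast agents isolated while the elapsed time is
multiplied by $e^\tau$. These agents then hand their velocities to $n$ others,
as above, and rejoin the flock. Each agent takes its turn once in about $k/n$
rounds, and the failure rate is at most about $2\tau+2n/k$. With a relative
loss of order $1/n$ per round, the velocities decay like $t^{-\gamma}$ with
$\gamma$ of order $1/(n\tau)$. Dispersion occurs when $\gamma<1$, which
suggests taking $n$ and $1/\tau$ of order $\sqrt k$.

For instance, let $k=10^4$, $n=125$ and $\tau=0.02$. Formulas \eqref{eq:rho}
and \eqref{eq:parameters} below allow $\lambda=0.07$ and $\gamma=0.62$. Every
link then works at least $93\%$ of the time in the long run, and still
$\|\rx[t]\|\ge t^{1/3}$ for infinitely many $t$.

\section{Proof of Theorem \ref{th:dispersion}}

We begin with some facts used in both proofs. Let $u[t]\in\R^k$ be one of the
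three spatial components of $\rv[t]$. It has mean zero and satisfies
$$
u[t+1]=P_tu[t],\qquad P_t=\Id-hL_t,
$$
where $L_t$ is the Laplacian of the weights $a_{ij}[t]$. The matrix $P_t$ is
symmetric and stochastic, and its off-diagonal entries are at most $1/k$. The
weight of a working link is at least
$$
\mu_t=(1+2\|\rx[t]\|)^{-1}.
$$
As quadratic forms $0\le hL_t\le\Id$, so $\Id-P_t^2\ge hL_t\ge(hL_t)^2$.
Therefore $u[t+1]-u[t]\to0$, and
\begin{equation}\label{eq:energy}
\|u[t]\|^2-\|u[t+1]\|^2\ge h\mu_t\sum_{i<j}\zeta^{ij}_t(u_i[t]-u_j[t])^2.
\end{equation}
We denote by $u_{(1)}\ge\dots\ge u_{(k)}$ the ordered coordinates of a vector
$u$, and put $S_r(u)=u_{(1)}+\dots+u_{(r)}$. A doubly stochastic matrix does
not increase $S_r$. Recall also that, by partial summation, a set $E$ of
positive integers with lower density at least $d$ satisfies
\begin{equation}\label{eq:density}
\sum_{t\in E,\ t<T}\frac1t\ge(d-o(1))\log T.
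\end{equation}

We claim that
\begin{equation}\label{eq:alignment}
\lambda(\zeta)<1\quad\Longrightarrow\quad
\rv[t]\to0\ \text{ and }\ t\mu_t\to\infty.
\end{equation}
Each $S_r(u[t])$ converges, so $u[t]$ has finitely many limit points. Its
increments tend to zero, so it converges. As $\|\rx[t]\|=O(t)$,
\eqref{eq:energy} gives $\sum_{t\ge1}\zeta^{ij}_t(u_i[t]-u_j[t])^2/t<\infty$,
while $\sum_{t\ge1}\zeta^{ij}_t/t=\infty$ by \eqref{eq:density}. The limit of
$u[t]$ has therefore equal coordinates, and is zero. Then $\|\rx[t]\|=o(t)$,
which proves \eqref{eq:alignment}.

\medskip\noindent\emph{The ideal round.}
Label the agents by the integers modulo $k$. Fix $1\le n\le k/2$, and put
$$
A_p=\{pn,\dots,pn+n-1\},\qquad q=\lfloor k/n\rfloor.
$$
Round $0$ consists of $n^2+2$ stages, in each of which the working links are
fixed.
\begin{itemize}
\item In the first stage, the working links are those with no end in $A_0$.
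\item In each of the next $n^2$ stages a single link works. For
$j=0,\dots,n-1$ in turn, agent $n+j$ is linked successively to the agents
$n-1,n-2,\dots,0$.
\item In the last stage, the working links are those with no end in $A_1$.
\end{itemize}
Round $p$ is obtained by adding $pn$ to all labels.

The ideal effect of a stage is the orthogonal projection that averages over
each connected component of its graph. Let $\Pi$ be this projection for the
first stage of round $0$, let $Y$ be the product of the next $n^2$ projections,
and define the shift $(\Sigma u)_i=u_{i+n}$. The projection of the last stage
is $\Sigma^{-1}\Pi\Sigma$. The ideal round, followed by the shift, is then
$$
Q=\Pi\,\Sigma Y\,\Pi.
$$

To compute $Y$, follow a token that, at each meeting of its holder, stays or
changes hands with probability $1/2$. Call $(i,j)$ the meeting of the agents
$i$ and $n+j$. From $(i,j)$ the token goes to $(i,j+1)$ if it leaves with $i$,
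and to $(i-1,j)$ if it leaves with $n+j$, as long as these meetings exist. A
token that starts at $i$ ends at $n+j$ exactly when it travels from $(i,0)$ to
$(0,j)$ and then leaves with $n+j$. Counting paths,
$$
(\Sigma Y)_{ji}=b_{ij}:=\binom{i+j}{i}2^{-i-j-1},\qquad 0\le i,j<n.
$$
This is symmetric in $i$ and $j$. The range of $\Pi$ is spanned by the constant
vector $\one$ and the coordinate vectors of $A_0$, and $\Sigma Y$ is doubly
stochastic. Hence the bilinear form of $\Sigma Y$ is symmetric on that range.
It follows that $Q$ is symmetric, and $Q\one=\one$.

Let $\rho$ be the norm of $Q$ on the space of vectors with mean zero. Take
$f_i=n-i$ on $A_0$ and $f_i=0$ elsewhere. The sequence $(b_{ij})_{j\ge0}$ is a
negative binomial law with mean $i+1$, so for $i\in A_0$
$$
(Qf)_i=\sum_{j<n}b_{ij}(n-j)\ge\sum_{j\ge0}b_{ij}(n-j)=f_i-1.
$$
If $\tilde f$ is $f$ minus its mean, we get
$\langle\tilde f,(\Id-Q)\tilde f\rangle=\langle f,(\Id-Q)f\rangle\le n(n+1)/2$.
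Dividing by $\|\tilde f\|^2$ gives
\begin{equation}\label{eq:rho}
\rho\ge1-\frac1\kappa,\qquad \kappa=\frac{2n+1}3-\frac{n(n+1)}{2k}.
\end{equation}
For $n=1$ we use the exact value $\langle f,(\Id-Q)f\rangle=1/2$, which gives
\begin{equation}\label{eq:rho1}
\rho\ge\frac{k-2}{2k-2}>0.
\end{equation}

Assume that $\rho>0$, and let $\tau>0$, $\lambda$ and $\gamma$ satisfy
\begin{equation}\label{eq:parameters}
\lambda>2\tau+\frac2q,\qquad \gamma>\frac{\log(1/\rho)}{\tau}.
\end{equation}
We shall construct a schedule such that, for some $c>0$,
\begin{equation}\label{eq:goal}
\lambda(\zeta)\le\lambda,\qquad \|\rv[t]\|\ge ct^{-\gamma}\ \ (t\ge1),\qquad
\limsup_{t\to\infty}t^{\gamma-1}\max_{s\le t}\|\rx[s]\|>0.
\end{equation}

\medskip\noindent\emph{The schedule.}
We choose, in this order, small positive numbers $\delta,\eps,\sigma$ and a
large integer $T_0$. At the beginning the links work one at a time, in cyclic
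order. The matrices $P_t$ are then invertible, because $2h<1$. By
\eqref{eq:alignment} there is a time $t_0$ with $0<\|\rv[t_0]\|\le\sigma$. We
fix a component with $u[t_0]\ne0$, and label the agents in a way specified
below. All links fail from $t_0$ until $T_0$.

Put $T_p=\lceil T_0e^{p\tau}\rceil$. Round $p$ occupies the interval
$[T_p,T_{p+1})$. Its first $n^2+1$ stages last $\lfloor\delta T_p\rfloor$ steps
each, and the last stage takes the remaining time. We require
$(n^2+2)\delta<e^\tau-1$. For large $T_0$, every stage of round $p$ then has at
least $c_0T_{p+1}$ steps, where $c_0=\delta e^{-\tau}/2$.

The short stages have upper density at most $(n^2+1)\delta/(1-e^{-\tau})$. In
the last stage of round $p$, a link fails only if one of its ends is in
$A_{p+1}$. For a given agent $i$, the values of $p$ with $i\in A_{p+1}$ are at
least $q$ apart. The fraction of time spent in those rounds has its local
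maxima at their ends, so their upper density is at most
$$
(1-e^{-\tau})\sum_{l\ge0}e^{-lq\tau}
\le\tau\Big(1+\frac1{q\tau}\Big)=\tau+\frac1q.
$$
By \eqref{eq:parameters}, $\lambda(\zeta)\le\lambda$ if $\delta$ is small.

\medskip\noindent\emph{The true dynamics.}
For large $T_0$ and all $t\ge T_0$,
$$
1/\mu_t\le1+2\|\rx[t_0]\|+2h\sigma t\le3h\sigma t.
$$
The graph of a stage is a clique of at least two agents together with isolated
agents. Thus $P_t$ is the identity on the range of the ideal projection, and
has norm at most $1-2h\mu_t$ on the orthogonal complement. The product of the
$P_t$ over a stage therefore differs in norm from the projection by at most
\begin{equation}\label{eq:stage}
\exp\big(-2c_0/(3\sigma)\big).
\end{equation}
Choose $\sigma$ so that this is at most $\eps/(n^2+2)$. As all factors are
contractions, the vectors $w_p=\Sigma^pu[T_p]$ satisfy
$$
\|w_{p+1}-Qw_p\|\le\eps\|w_p\|.
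$$

In the space of vectors with mean zero, let $\pi$ be the orthogonal projection
on the sum of the eigenspaces of $Q$ for $\pm\rho$, and let $\rho'<\rho$ be the
norm of $Q$ on the complement. Fix a unit vector $g$ in the range of $\pi$, and
label the agents so that $w_0=u[t_0]$ is ordered in the same way as $g$. A
vector $w$ with mean zero satisfies $\max w-\min w\ge\|w\|/\sqrt k$, so
$$
\|\pi w_0\|\ge\langle w_0,g\rangle
=\frac1k\sum_{i<j}(w_{0,i}-w_{0,j})(g_i-g_j)\ge\frac{\|w_0\|}{k^2}.
$$
Thus $w_0$ belongs to the cone $\|w-\pi w\|\le k^2\|\pi w\|$. If $w_p$ belongs
to it, then with $\eps'=(1+k^2)\eps$ we have
$$
\|\pi w_{p+1}\|\ge(\rho-\eps')\|\pi w_p\|,\qquad
\|w_{p+1}-\pi w_{p+1}\|\le(k^2\rho'+\eps')\|\pi w_p\|.
$$
Choose $\eps$ so that $\rho-\eps'\ge e^{-\gamma\tau}$ and
$k^2\rho'+\eps'\le k^2(\rho-\eps')$. This choice does not depend on $\sigma$ or
$T_0$. By induction all $w_p$ are in the cone, and
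$$
\|\pi w_p\|\ge e^{-\gamma\tau p}\|\pi w_0\|.
$$
Since $\|\rv[t]\|$ does not increase, the velocity bound in \eqref{eq:goal}
follows.

For the positions, note that the range of $\pi$ is contained in that of $\Pi$.
If $w$ has mean zero, then
$$
\|\pi w\|^2\le\|\Pi w\|^2
=\sum_{i\in A_0}w_i^2+\frac1{k-n}\Big(\sum_{i\in A_0}w_i\Big)^2
\le2\sum_{i\in A_0}w_i^2.
$$
During the stage that ends at $T_p$, the agents of $A_p$ are isolated and their
velocities are constant. In that stage $\rx$ therefore moves by at least
$hc_0T_p\|\pi w_p\|/\sqrt2$, which is at least a constant times
$T_p^{1-\gamma}$. This completes the proof of \eqref{eq:goal}.

\medskip\noindent\emph{Choice of the parameters.}
For (i), take $n=\lfloor\sqrt k\rfloor\ge7$. Then $q\ge n$ and
$\kappa\ge(2n+1)/3-7/12$, so
$$
\log(1/\rho)<\frac1{\kappa-1}\le\frac{12}{8n-15}=:\tau.
$$
The quantity $(n+1)(2\tau+2/n)$ decreases with $n$, and is smaller than $7$ for
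$n=7$. Hence $2\tau+2/q<7/\sqrt k$. We can then satisfy \eqref{eq:parameters}
with $\lambda<7/\sqrt k$ and $\gamma<1$, and (i) follows from \eqref{eq:goal}.

For the first statement in (ii), take $n=1$ and $\tau$ small, and use
\eqref{eq:rho1}. For the second, take $n=\lfloor\lambda k/4\rfloor$ and
$\tau=\lambda/5$. Then $1\le n\le k/16$ and $q\ge4/\lambda-1\ge15/(4\lambda)$,
so $2\tau+2/q\le14\lambda/15$. If $n=1$, \eqref{eq:rho1} gives $\rho\ge7/15$.
If $n\ge2$, then $\kappa\ge(2n+1)/3-(n+1)/32\ge(n+1)/2$, and so
$\rho\ge(n-1)/(n+1)$. In both cases
$$
\log(1/\rho)<\frac4{n+1}<\frac{16}{\lambda k},
$$
and $\gamma=80/(k\lambda^2)$ satisfies \eqref{eq:parameters}.

For (iii), call a step clean if it has no random failure. This has probability
$\beta=(1-\lambda_0)^{k(k-1)/2}$. Consider the event that all steps before
$t_0$ are clean, and that at least a fraction $\beta/2$ of the steps of every
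stage are clean. The lengths of the stages grow geometrically, so by
Chebyshev's inequality and independence this event has positive probability for
large $T_0$. A step that is not clean is still a symmetric contraction that
fixes the range of the ideal projection. On this event \eqref{eq:stage} thus
holds with $\beta c_0/2$ in place of $c_0$. We choose $\sigma$ accordingly, and
the proof of (i) applies without further change. \qed

\section{Proof of Theorem \ref{th:flocking}}

We first show that every handover of velocities has a cost. For $u\in\R^k$ and
$1\le N\le k$, define
$$
\Phi(u)=\sum_{r=1}^NS_r(u)=\sum_{r=1}^N(N+1-r)\,u_{(r)},\qquad
\Psi(u)=\Phi(u)+\Phi(-u),
$$
$$
G(u)=\sum_{i<j}|u_i-u_j|.
$$
None of these is increased by the matrices $P_t$. The functions $\Psi$ and $G$
are seminorms that vanish only on constant vectors, and $\Psi=G$ when $N=k$.

\medskip\noindent\emph{One step.}
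Let $P$ be one of the $P_t$, let $u\in\R^k$ and $u'=Pu$. If $N\le k/2$ or
$N=k$, we claim that
\begin{equation}\label{eq:step}
\sum_i\big(u_i-\max\{u'_i,u_{(N)}\}\big)_+\le\Phi(u)-\Phi(u').
\end{equation}
Subtracting a constant and relabeling the agents as $1,\dots,k$, we may assume
that $u_{(N)}=0$ and $u'_1\ge\dots\ge u'_k$. Put
$$
B=\{i\colon u_i>(u'_i)_+\},\qquad z_i=\big(N+1-i-\one_B(i)\big)_+.
$$
The sequence $z$ is non-increasing, takes values in $[0,N]$, and vanishes for
$i>N$. Since $\Phi(u')=\langle z,u'\rangle+\sum_{i\in B,\,i\le N}u'_i$, we have
$$
\Phi(u')+\sum_{i\in B}\big(u_i-(u'_i)_+\big)
\le\langle Pz+\one_B,u\rangle\le\langle Pz+\one_B,u_+\rangle.
$$
Now $u_+=\int_0^\infty\one_{\{u>a\}}\,da$ and
$\Phi(u)=\int_0^\infty\Phi(\one_{\{u>a\}})\,da$, and these level sets have
fewer than $N$ elements. It is therefore enough to prove that
\begin{equation}\label{eq:sets}
\langle Pz+\one_B,\one_J\rangle\le\Phi(\one_J)
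\quad\text{for }J=\{i_1<\dots<i_r\},\quad r<N.
\end{equation}
As $z_i+\one_B(i)\le N+1-\min\{i,N\}$,
$$
\langle z+\one_B,\one_J\rangle\le\Phi(\one_J)-D,\qquad
D=\sum_{l=1}^r\big(\min\{i_l,N\}-l\big).
$$
By the symmetry of $P$ and the bound $P_{ij}\le1/k$,
$$
\langle Pz-z,\one_J\rangle=\sum_{i\in J,\ j\notin J}P_{ij}(z_j-z_i)
\le\frac NkI,
$$
where $I$ counts the pairs $i\in J$, $j\notin J$ with $j<i$ and $j\le N$. If
exactly $s$ elements of $J$ are at most $N$, then
\begin{align*}
I&=\sum_{l\le s}(i_l-l)+(r-s)(N-s),\\
D&=\sum_{l\le s}(i_l-l)+(r-s)\Big(N-\frac{r+s+1}2\Big).
\end{align*}
Since $r+1\le N$, we get $I\le2D$. If $N=k$, then $s=r$ and $I=D$. In both of
our cases $NI/k\le D$, which proves \eqref{eq:sets} and \eqref{eq:step}.

\medskip\noindent\emph{Several steps.}
Let $M$ be any finite product of matrices $P_t$. Apply \eqref{eq:step} with
$N=k$ to $u$ and to $-u$, and add over the steps. Since $u'_i\ge u_{(k)}$, this
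gives
\begin{equation}\label{eq:global}
\|Mu-u\|_1\le G(u)-G(Mu).
\end{equation}
Now let $1\le n\le k/4$ and $N=2n$. If $k-n$ coordinates of $u$ are equal, we
claim that
\begin{equation}\label{eq:sparse}
\|Mu-u\|_1\le4\big(\Psi(u)-\Psi(Mu)\big),\qquad
\Psi(u)\le\frac{2n}{k-n}\,G(u).
\end{equation}

Consider first a vector $y\ge0$ with at most $n$ non-zero coordinates. Let
$y=y^0,y^1,\dots,y^m=My$ be its successive images, and put
$$
\Delta=\Phi(y)-\Phi(My),\qquad b=\max_s\,y^s_{(N)}.
$$
If the maximum is attained at $s$, then for $n\le r<N$
$$
S_r(My)\le S_r(y^s)\le\|y\|_1-b=S_r(y)-b.
$$
Hence $nb\le\Delta$. At each step, the decrease of $\max\{y^s_i,b\}$ is at most
the $i$-th term on the left of \eqref{eq:step}. Moreover,
$$
y_i-y^m_i\le b+\max\{y_i,b\}-\max\{y^m_i,b\}.
$$
We add this over the indices with $y_i>y^m_i$, of which there are at most $n$.
As $M$ preserves the sum of the coordinates, we obtain
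$\frac12\|My-y\|_1\le nb+\Delta\le2\Delta$.

To prove \eqref{eq:sparse} we may assume that the common value is zero. Let
$y^\pm=(\pm u)_+$. Since $k-n\ge N$, we have $\Phi(\pm u)=\Phi(y^\pm)$. Also
$\Phi(\pm Mu)\le\Phi(My^\pm)$, because $\Phi$ is monotone. Adding the bounds
for $y^+$ and $y^-$ gives the first inequality. The second follows from
$\Psi(u)\le N\|u\|_1$ and $G(u)\ge(k-n)\|u\|_1$.

\medskip\noindent\emph{Slow solutions.}
In all parts of the theorem $\lambda(\zeta)<1$. Suppose that, for some
$\gamma>0$, a component of the velocity satisfies
\begin{equation}\label{eq:slow}
\|u[T]\|\ge T^{-\gamma}\quad\text{for infinitely many $T$.}
\end{equation}
From now on $T$ tends to infinity along these values. We shall either bound
$\gamma$ from below or reach a contradiction. The vectors $u[t]$ do not vanish,
so we can define
$$
\eps_t=\frac1{\|u[t]\|}\sum_{i<j}\zeta^{ij}_t\,|u_i[t]-u_j[t]|.
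$$
By \eqref{eq:energy} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:contraction}
\|u[t+1]\|\le\exp\big(-h\mu_t\eps_t^2/k^2\big)\|u[t]\|.
\end{equation}
Thus $\sum_{t<T}\mu_t\eps_t^2=O(\log T)$. As $t\mu_t\to\infty$ by
\eqref{eq:alignment}, we get $\sum_{1\le t<T}\eps_t^2/t=o(\log T)$. Using
Cauchy-Schwarz again,
\begin{equation}\label{eq:static}
\sum_{1\le t<T}\frac{\eps_t}t=o(\log T).
\end{equation}

Let $[t,t')$ be a window in which every link works during at least a fraction
$\beta$ of the steps, and let $\bar\eps$ be the mean of $\eps_s$ over the
window. Averaging $\sum_{i<j}\zeta^{ij}_s|u_i[t]-u_j[t]|$ over $s$, and
comparing $u[t]$ with $u[s]$, we obtain
\begin{equation}\label{eq:window}
\beta\,G(u[t])\le\bar\eps\,\|u[t]\|+k\max_{t\le s<t'}\|u[s]-u[t]\|_1.
\end{equation}
If $t'-t\ge ct'$, then $\bar\eps\le c^{-1}\sum_{t\le s<t'}\eps_s/s$. So for
disjoint windows in $[1,T)$ with a common $c>0$, \eqref{eq:static} gives
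\begin{equation}\label{eq:errors}
\sum_{\text{windows}}\bar\eps=o(\log T).
\end{equation}

\medskip\noindent\emph{Convergent frequencies.}
Under the hypothesis of (iii), fix $0<\beta<1-\lambda(\zeta)$ and $\delta>0$,
and take consecutive windows with $t'=\lceil(1+\delta)t\rceil$. Since the
frequencies converge, \eqref{eq:window} applies to all but finitely many of
them. Using \eqref{eq:global}, and $\|u\|\le G(u)$ for vectors with mean zero,
$$
G(u[t'])\le\Big(1-\frac{\beta-\bar\eps}k\Big)G(u[t]).
$$
We multiply these inequalities and use \eqref{eq:slow} and \eqref{eq:errors},
obtaining $\gamma\ge\beta/(k\log(1+\delta))$. This is false for small $\delta$.
Hence $\rv[t]$ decays faster than any power of $t$, and (iii) follows.

\medskip\noindent\emph{Rates below $2/k$.}
A disconnected graph misses at least $k-1$ links. The times at which the graph
of working links is disconnected have therefore upper density at most
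$\lambda(\zeta)k/2<1$. At all other times $\eps_t\ge1/\sqrt k$. By
\eqref{eq:density} this contradicts \eqref{eq:static}, whatever the value of
$\gamma$, so the system flocks. Then $\mu_t$ is bounded below, and
\eqref{eq:contraction} gives exponential decay. This is the first statement in
(ii).

\medskip\noindent\emph{Rates between $1/k$ and $1/4$.}
Let $\lambda(\zeta)\le\lambda$ with $1/k\le\lambda\le1/4$, and take
$n=\lfloor\lambda k\rfloor$ and $N=2n$. Suppose that at some time the largest
connected component has $s<k-n$ agents, so that $s<(1-\lambda)k$. If
$s\ge k/2$, at least $s(k-s)$ links fail. If $s<k/2$, every agent misses more
than $k/2$ links. In both cases at least $\lambda(1-\lambda)k^2$ links fail.
The total number of failures before time $t$ is at most $(\lambda+o(1))tk^2/2$.
Consequently, the times at which some component has at least $k-n$ agents have
lower density at least
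$$
d=1-\frac1{2(1-\lambda)}=\frac{1-2\lambda}{2(1-\lambda)}.
$$

Fix a small $\eta>0$ and a large $t_*$. Call $t\ge t_*$ \emph{good} if there is
such a component at time $t$ and $\eps_t\le\eta$. By \eqref{eq:density} and
\eqref{eq:static}, the sum of $1/t$ over the good times before $T$ is at least
$(d-o(1))\log T$.

We cover the good times by disjoint windows. Each one starts at the first good
time $t$ not yet covered, and ends at $t'=\lceil t/(1-2\lambda)\rceil$. For
large $t_*$, the sum of $1/s$ over a window is at most $2\lambda/(1-2\lambda)$,
because this number exceeds $-\log(1-2\lambda)$. The number of windows
contained in $[1,T)$ is thus at least
\begin{equation}\label{eq:number}
\Big(\frac{(1-2\lambda)^2}{4\lambda(1-\lambda)}-o(1)\Big)\log T.
\end{equation}
A window has at least $2\lambda t'$ steps, and each link fails at most
$(\lambda+o(1))t'$ times before $t'$. So \eqref{eq:window} holds with
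$\beta=1/2-\eta$, if $t_*$ is large.

At a good time, any two coordinates of $u[t]$ in the large component differ by
at most $\eta\|u[t]\|$. Hence $u[t]$ is within $\ell^1$ distance
$k\eta\|u[t]\|$ of a vector with $k-n$ equal coordinates. We apply
\eqref{eq:sparse} to that vector, with $M=P_{s-1}\cdots P_t$. Recall that $M$
is a contraction and that $\Psi$ is a norm on vectors with mean zero. Writing
$C$ for constants that depend only on $k$, we get for $t\le s<t'$
\begin{align*}
\|u[s]-u[t]\|_1&\le4\big(\Psi(u[t])-\Psi(u[t'])\big)+C\eta\,\Psi(u[t]),\\
G(u[t])&\ge\Big(\frac{k-n}{2n}-C\eta\Big)\Psi(u[t]).
\end{align*}
We insert these bounds in \eqref{eq:window}. Since
$(k-n)/n\ge(1-\lambda)/\lambda$,
$$
\Psi(u[t'])\le
\Big(1-\frac{1-\lambda}{16k\lambda}+C\eta+C\bar\eps\Big)\Psi(u[t]).
$$
Between windows $\Psi$ does not increase. Multiplying over the windows, and
using \eqref{eq:slow}, \eqref{eq:errors} and \eqref{eq:number}, we find
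$$
\gamma\ge\Big(\frac{1-\lambda}{16k\lambda}-C\eta\Big)
\frac{(1-2\lambda)^2}{4\lambda(1-\lambda)}.
$$
Letting $\eta\to0$ gives $\gamma\ge(1-2\lambda)^2/(64k\lambda^2)$. For every
smaller $\gamma$, then, \eqref{eq:slow} fails in all three components. This
completes the proof of (ii).

Finally, let $\lambda=\lambda(\zeta)<1/(8\sqrt k+2)$. If $\lambda<2/k$, the
decay is exponential. Otherwise $1/k\le\lambda\le1/4$ and
$(1-2\lambda)^2>64k\lambda^2$, so (ii) holds with some $\gamma>1$. In both
cases $\sum_t\|\rv[t]\|<\infty$, which proves (i). \qed

\begin{thebibliography}{99}

\bibitem{ABR} F. Ancona, M. Bentaibi and F. Rossi.
Consensus and flocking under communication failure. arXiv:2407.10306.

\bibitem{BCGR} M. Bentaibi, L. Caravenna, J.-P. A. Gauthier and F. Rossi.
Consensus in multiagent systems under communication failure. arXiv:2410.10486.

\bibitem{BF} B. Bonnet and \'E. Flayac.
Consensus and flocking under communication failures for a class of Cucker-Smale
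systems. \emph{Systems Control Lett.} 152, 2021.

\bibitem{CDMS} E. Canale, F. Dalmao, E. Mordecki and M. O. Souza.
Robustness of Cucker-Smale flocking model. arXiv:1405.0317.

\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti.
Asymptotic consensus and flocking under decaying persistent excitation on
rooted digraphs. arXiv:2608.27263.

\bibitem{CS} F. Cucker and S. Smale.
Emergent behavior in flocks. \emph{IEEE Trans. Automat. Control} 52, 2007.

\bibitem{COK} J. Czartowski, A. de Oliveira Junior and K. Korzekwa.
Thermal recall: memory-assisted Markovian thermal processes.
\emph{PRX Quantum} 4, 040304, 2023.

\bibitem{DHJK} J.-G. Dong, S.-Y. Ha, J. Jung and D. Kim.
Emergence of stochastic flocking for the discrete Cucker-Smale model with
randomly switching topologies. arXiv:1912.11949.

\bibitem{FR} T. Fritz and N. Rivera.
Dynamics from iterated averaging. arXiv:2508.21416.

\bibitem{HM} Y. He and X. Mu.
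Cucker-Smale flocking subject to random failure on general digraphs.
\emph{Automatica} 106, 2019.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis.
Convergence of type-symmetric and cut-balanced consensus seeking systems.
\emph{IEEE Trans. Automat. Control} 58, 2013.

\bibitem{MP} E. G. Mishchenko and P. F. Pshenichka.
Reversible temperature exchange upon thermal contact. arXiv:1702.08845.

\bibitem{RLX} L. Ru, Z. Li and X. Xue.
Cucker-Smale flocking with randomly failed interactions.
\emph{J. Franklin Inst.} 352, 2015.

\end{thebibliography}
\end{document}
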